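# Coincident Learning on Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Coincident anomaly detection (CoAD) trains two detectors, without labels, to raise alarms together on two inputs. Its guarantee concerns population averages, but it is run on a single pair of time series, whose backgrounds can line up by accident for the whole record. We give a finite-sample theory for this setting. The backgrounds are arbitrary independent stationary processes, with no mixing or ergodicity assumption. Both inputs may also follow shared, unobserved regimes of average length $\ell$. The anomalies have bounded memory and are independent of the backgrounds.

For finite detector classes, with one input digitized, a single convex program estimates the false positives of all detector pairs at once. The record and the regimes need only be polynomially long in the bit lengths of an input and a detector. Given the anomaly rate, the resulting objective is, with high probability, a lower bound on the record's $F_\beta$. Its maximizer matches any supervised pair up to a chosen tolerance and a term proportional to that pair's alarm rates.

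We also determine the cost of temporal dependence when the anomalies are i.i.d. and some pair detects them perfectly. For a fixed anomaly rate and accuracy, finite binary classes and long enough records, the minimax probability of failure is $\Theta(\min\{1,d/\ell\})$. Here $d\ge2$ is the smaller of the two *dual* VC dimensions.

## 1 Introduction

Accelerators, machine tools and observatories produce long sensor records in which almost no event is labeled. Humble et al. [1] proposed to learn from such records by splitting the sensors into two inputs, $s$ and $q$, and rewarding two detectors for firing together. Their objective subtracts an estimate of the accidental coincidences. If $s$ and $q$ are independent given the label and the detectors are no worse than random, its population value is a lower bound on the supervised $F_\beta$. The method has since been applied to gravitational-wave data [2].

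In these applications, averages over one record stand in for expectations, and the two can be very different. Independent periodic signals keep their relative phase forever, so a trained pair of detectors can agree perfectly without seeing any anomaly. This is a form of Yule's nonsense correlation [3]. A change of operating conditions that reaches both inputs has a similar effect.

Three kinds of tools are available for dependent data. Uniform laws of large numbers need a mixing rate [4], or need ergodicity and give no rate [5]. Prewhitening [6] needs a correct model of each series. Shift tests [7–9] need neither, but they control errors under a null hypothesis. They do not count the false alarms of a trained detector on a record that contains anomalies.

We show that label-free learning remains possible with no model of the backgrounds. The method forecasts the present value of $s$ from *earlier* values of $q$. Stationarity makes zero lag no better than the other lags for an accidental alignment, so the forecast captures such alignments. It cannot capture a fresh anomaly. Counting coincidences between the forecast and $q$ therefore estimates the accidental rate.

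### 1.1 Contributions

We assume independent stationary backgrounds, shared regimes, and anomalies of bounded memory (Assumption 2.1). Detector classes are finite, and all guarantees concern the observed record.

1. We estimate false positives uniformly over all detector pairs, including those trained on the same record, up to a bias of the anomaly rate times the alarm rates (Theorem 2.2). The required record length is logarithmic in the number of pairs and polynomial in the bit length of one input.
2. We obtain an unsupervised lower bound on $F_\beta$ whose maximizer nearly matches every pair that fires rarely (Corollary 2.3). The two inputs need not be independent given the label.
3. For i.i.d. anomalies that some pair detects perfectly, we find the minimax failure probability on long records, up to a factor depending only on the anomaly rate and the accuracy (Theorem 2.4). It is governed by the dual VC dimension, which can be exponentially larger than the VC dimension.

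## 2 Coincident Learning on Streams

We observe $(s_t,q_t)\in\mathcal S\times\mathcal Q$ for $t=1,\dots,n$.

**Assumption 2.1.** There are three independent random sequences $u$, $v$ and $\xi$, indexed by $\mathbb Z$, with the following roles.

- *Backgrounds.* The sequences $u$ and $v$ are stationary, with values in arbitrary measurable spaces.
- *Anomalies.* The sequence $\xi$ is i.i.d., and the hidden state is $x_t=\chi(\xi_{t-w+1},\dots,\xi_t)$ for some memory $w\ge1$. The label is $y_t=\mathbf 1\{x_t\ne0\}$, and $\alpha=\mathbb P(y_t=1)\in(0,1)$.
- *Regimes.* The times $1,\dots,n$ are divided into $B$ deterministic intervals, of average length $\ell=n/B$. If $t$ lies in interval $k(t)$, then
$$s_t=S_{k(t)}(u_t,x_t),\qquad q_t=Q_{k(t)}(v_t,x_t).$$

The measurable maps $\chi,S_k,Q_k$, the intervals and all the laws are unknown.

An anomaly may affect the two inputs in a dependent way, and its effect may depend on the background. When $B>1$, even the normal data, pooled over the record, can be perfectly correlated across the inputs.

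Let $\mathcal F$ and $\mathcal G$ be finite classes of detectors $f:\mathcal S\to[0,1]$ and $g:\mathcal Q\to[0,1]$. Put $b=\log(|\mathcal F||\mathcal G|)$. For networks with finite-precision weights, $b$ is at most the number of bits in the weights. For each pair define
$$\mu_s=\frac1n\sum_t f(s_t),\quad \mu_q=\frac1n\sum_t g(q_t),\quad J=\frac1n\sum_t f(s_t)g(q_t),\quad \mathrm{FP}=\frac1n\sum_t(1-y_t)f(s_t)g(q_t).$$
Following [1], but with the nominal anomaly rate, the supervised metric is
$$F_\beta=\frac{(1+\beta^2)(J-\mathrm{FP})}{J+\alpha\beta^2}.\tag{1}$$

### 2.1 Stream Objective

In this subsection $\mathcal S$ is finite, with $H=\log|\mathcal S|\ge\log2$. The alphabet may be huge, since only $H$ enters the bounds.

Let $\theta$ have one real coordinate for each lag $j\in\{0,\dots,n-1\}$ and each pair $(f,g)$. Define a distribution on $\mathcal S$ by
$$P_{\theta,t}(z)\ \propto\ \exp\Big(\sum_{j,f,g}\theta_{j,f,g}\,f(z)\,g(q_{t-j})\Big),$$
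where $g(q_i)=0$ for $i\le0$. Let $\Theta_w$ be the set of vectors that vanish at all lags $j<w$. For a tolerance $\lambda$, solve the convex program
$$\hat\theta\in\arg\min_{\theta\in\Theta_w}\ -\frac1n\sum_t\log P_{\theta,t}(s_t)+\lambda\|\theta\|_1.\tag{2}$$
Our estimate of the accidental coincidence rate is
$$D(f,g)=\frac1n\sum_t\hat h_t(f)\,g(q_t),\qquad \hat h_t(f)=\sum_z P_{\hat\theta,t}(z)f(z).\tag{3}$$
One fit serves every pair. The only model parameter it uses is an upper bound on $w$. Proofs are given in the Appendix.

**Theorem 2.2.** *Suppose Assumption 2.1 holds, $0<\lambda\le1/3$, $n\ge2$, and*
$$n\ \ge\ 4w^2H^4\lambda^{-8}\,(b+3\log n).$$
*Then with probability at least $1-\dfrac{wH}{\lambda^3\ell}-\dfrac1n$, every pair $(f,g)\in\mathcal F\times\mathcal G$ satisfies*
$$-4\lambda\ \le\ D-(1-\alpha)\,\mathrm{FP}\ \le\ \alpha(\mu_s+\mu_q)+4\lambda.\tag{4}$$
*On the same event, the realized anomaly fraction is within $\lambda/6$ of $\alpha$.*

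The failure probability decays only like $1/\ell$. A union bound over detectors would multiply it by $e^b$ and so require exponentially long regimes. The theorem pays a factor $H$ instead.

**Corollary 2.3.** *In Theorem 2.2 take $\lambda=\varepsilon\alpha/8$ with $0<\varepsilon\le1$. For $\beta>0$, define $\hat F_\beta$ by replacing $\mathrm{FP}$ in (1) with $(D+4\lambda)/(1-\alpha)$. On the event of the theorem, every pair satisfies*
$$\hat F_\beta\ \le\ F_\beta\ \le\ \hat F_\beta+\frac{1+\beta^{-2}}{1-\alpha}\,(\mu_s+\mu_q+\varepsilon).$$
*Hence any maximizer $(\hat f,\hat g)$ of $\hat F_\beta$ satisfies*
$$F_\beta(\hat f,\hat g)\ \ge\ \max_{f,g}\Big[F_\beta(f,g)-\frac{1+\beta^{-2}}{1-\alpha}\,\big(\mu_s(f)+\mu_q(g)+\varepsilon\big)\Big].$$

The competing pair may be chosen with all the labels of the record in hand. Its false alarms may be periodic, bursty, or far more frequent than the anomalies. The comparison is close as long as its alarm rates are small in absolute terms.

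### 2.2 Properties of Coincident Learning on Streams

We next ask how reliable any method can be. In this subsection the detectors are binary, and $\mathcal S$ and $\mathcal Q$ need not be finite.

The *dual VC dimension* $d^*(\mathcal G)$ is the largest $p$ for which some $g_1,\dots,g_p\in\mathcal G$ take all $2^p$ joint values on $\mathcal Q$. Put
$$d=\min\{d^*(\mathcal F),d^*(\mathcal G)\}.$$

Call an instance of Assumption 2.1 *separable* if $w=1$ and some pair $(f^*,g^*)$ satisfies $f^*(s_t)=g^*(q_t)=y_t$ for all $t$, almost surely. A procedure reads the record and outputs $n$ labels, possibly using randomness. It *fails* if more than $\varepsilon\alpha n$ of them are wrong. Let $\delta^*$ be the infimum over procedures of the worst-case failure probability over separable instances with given $n$, $B$ and $\alpha$.

**Theorem 2.4.** *Fix $\alpha,\varepsilon\in(0,1/4]$. There is a constant $C=C(\alpha,\varepsilon)$ with the following property. For all finite binary classes with $d\ge2$, all $n\ge Cd(b+\log n)$, and all $B$ dividing $n$,*
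$$\frac16\min\Big\{1,\frac d\ell\Big\}\ \le\ \delta^*\ \le\ C\,\frac d\ell .$$
*Moreover $\delta^*\ge1-\ell/d-1/n$. Both lower bounds hold even among instances in which $s_t$ and $q_t$ are independent given $y_t$ at every time.*

With one regime, the best failure probability is therefore of order $d/n$. With regimes of a fixed length, it does not tend to zero however long the record is. The lower bounds allow unlimited computation.

The upper bound rests on a deterministic fact (Lemma A.1). Suppose alarms in $s$ line up with alarms in $q$ at many more than $d^*(\mathcal G)$ offsets. The detectors involved cannot vary freely on a single value of $q$, so some of the alarms in $s$ can be forecast from earlier ones. The anomalies of a separable instance cannot be forecast. For the lower bound, we plant accidental alignments at up to $d-1$ offsets while each input, taken alone, looks i.i.d.

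The same construction shows that the order $H/\ell$ in Theorem 2.2 is optimal for small fixed $\lambda$.

**Proposition 2.5.** *Let $\mathcal S=\mathcal Q=\{0,1\}^d$ with $d\ge2$, and let the detectors be the coordinates. Let $w=1$, $\alpha\le1/8$ and $\lambda\le\alpha/40$. Suppose $B$ divides $n$ and $n\ge C\log(dn)$ for a large enough $C=C(\alpha)$. Then for every estimator $D$, there is an instance on which (4) fails for some pair with probability at least $\frac16\min\{1,d/\ell\}$.*

## 3 Related Work

### 3.1 Learning from two inputs

The objective (1), and the idea of replacing its false positives by an observable quantity, are due to Humble et al. [1]. For i.i.d. data, our $D$ estimates the same quantity as their $D_{\text{naive}}=\mu_s\mu_q$. Learning from agreement between conditionally independent views goes back to co-training [10], with finite-sample bounds for i.i.d. examples in [11, 12].

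The dual VC dimension can be exponential in the VC dimension [13]. It is familiar from upper bounds, for example on sample compression [14]. In Theorem 2.4 it is also a lower bound.

### 3.2 Coincidences between time series

The closest work concerns time shifts. Harris [15] and Yuan and Shou [7] give valid independence tests that need only one series to be stationary. Liang, Dyson, Barber and Holz [8] prove false-positive control for time-shift coincidence detection, with and without mixing. Yao and Zhou [9] use shift-calibrated scores to study when independence can be learned. To our knowledge, earlier work gives neither a false-positive estimate that is uniform over trained detectors without mixing, nor a characterization like Theorem 2.4. Hamzi et al. [16] relate spurious correlation to the low complexity of the series, which is close in spirit to our use of forecasts.

Our proofs borrow several ideas. Spreading a bounded amount of entropy over many lags or scales underlies Tao's entropy decrement argument [17] and prediction with a short memory [18]. Program (2) is a conditional form of $\ell_1$-regularized maximum entropy [19], and Step 4 of its analysis is the usual Lasso argument. Lemma A.1 applies exponential weights [20] to a finite set of patterns, as in transductive online learning [21].

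## 4 Examples

The following examples are analytic. We report no experiments.

### 4.1 Periodic backgrounds

Take $\alpha=0.01$ and $w=B=1$. Let $u_t=t+\phi$ and $v_t=t+\psi$ modulo 10, with independent uniform phases. Each input shows its background at normal times and the symbol $\star$ at anomalous times. Then $s_t$ and $q_t$ are independent given $y_t$. Let the detectors be indicators of single symbols.

The pair $\mathbf 1\{s=\phi\}$, $\mathbf 1\{q=\psi\}$ agrees at every step and fires about 9.9% of the time. All its alarms are false. The disagreement estimate of [1], computed on the record, is zero. On a long record, that objective therefore prefers this pair to the correct one for every $\beta>0$. The product $\mu_s\mu_q$ is also too small, by a factor of about ten. On the event of Theorem 2.2, however, $D\ge0.99\,\mathrm{FP}-4\lambda$.

### 4.2 Two sensor banks

Let each input consist of $p$ binary sensors, and let a detector select one sensor. Then $b=2\log p$ and $d=p$. Program (2) splits into $p$ logistic regressions with $\ell_1$ penalties.

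Consider separable instances with $B=1$ and fixed $\alpha,\varepsilon$. With i.i.d. backgrounds, $O(\log p)$ steps suffice, by the usual union bound over pairs that agree on the sample [12]. With stationary backgrounds, Theorem 2.4 shows that $O(p\log p)$ steps suffice, and that the failure probability on such records is at least $p/(6n)$. Its lower-bound proof uses only $n\ge C\log(pn)$, so $\Omega(p)$ steps are necessary in that range. Temporal dependence thus has an exponential cost.

### 4.3 Many subsystems and one quality monitor

The accelerator problem of [1] has many possible fault sources and one set of beam diagnostics. Model this by letting $\mathcal F$ be a union of $p$ classes of fixed size, one for each subsystem, while $\mathcal G$ stays fixed. Then $d\le d^*(\mathcal G)$ is bounded. For separable instances with one regime, Theorem 2.4 needs only $O(\log p)$ steps. The exponential cost arises only when both classes have large dual dimension.

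### 4.4 Limitations

The anomalies must have bounded memory and be independent of the backgrounds. Periodic faults, and faults caused by a background, are not covered. Corollary 2.3 uses the value of $\alpha$, and no result concerns a future record. We have not optimized the exponents in Theorem 2.2, and they are too large to guide practice. Program (2) is convex but has up to $ne^b$ variables, and we claim no efficient algorithm for neural networks. The procedure behind Theorem 2.4 is an exhaustive search, and we do not know whether the product $db$ in its record length is necessary.

## 5 Conclusion

Coincident learning does not need independent samples. Under Assumption 2.1, a forecast fitted to time slides gives a label-free lower bound on $F_\beta$, and performance close to that of any supervised pair that fires rarely. In the separable case, the attainable reliability on long records is set by the ratio of the dual VC dimension to the regime length.

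## References

[1] R. Humble, Z. Zhang, F. O'Shea, E. Darve, D. Ratner. Coincident learning for unsupervised anomaly detection. arXiv:2301.11368, 2023.

[2] D. Ratner. Template-free search for gravitational wave events using coincident anomaly detection. arXiv:2601.11842, 2026.

[3] G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? *J. R. Stat. Soc.* 89, 1926.

[4] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

[5] T. Adams, A. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 2010.

[6] L. Haugh. Checking the independence of two covariance-stationary time series. *J. Amer. Statist. Assoc.* 71, 1976.

[7] A. Yuan, W. Shou. A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biology*, 2024.

[8] R. Liang, S. Dyson, R. F. Barber, D. Holz. False positive control in time series coincidence detection. arXiv:2512.17372, 2025.

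[9] S. Yao, Y. Zhou. A spectral boundary for independence learnability. arXiv:2610.38999, 2026.

[10] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[11] S. Dasgupta, M. Littman, D. McAllester. PAC generalization bounds for co-training. *NIPS*, 2001.

[12] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *J. ACM* 57, 2010.

[13] P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.

[14] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63, 2016.

[15] K. Harris. A shift test for independence in generic time series. arXiv:2012.06862, 2020.

[16] B. Hamzi, M. Clausel, K. Dingle, M. Hutter, M. Terry-Jack. Time series correlations and Kolmogorov complexity: a Hausdorff dimension perspective. arXiv:2603.28375, 2026.

[17] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* 4, 2016.

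[18] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.

[19] M. Dudík, S. Phillips, R. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.

[20] V. Vovk. Aggregating strategies. *COLT*, 1990.

[21] S. Kakade, A. Kalai. From batch to transductive online learning. *NIPS*, 2005.

[22] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[23] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.

## A Appendix

### A.1 Stream Objective (Proofs)

**Proof of Theorem 2.2.** Write $\mathbb E'$ for expectation given $(u,v)$. Put
$$R=H/\lambda\ge2,\qquad \gamma=\lambda^2/R\le\lambda/6.$$
Let $\bar f_t=\mathbb E'f(s_t)$ and $\bar g_t=\mathbb E'g(q_t)$. We show that $D$ is close to
$$D^\circ=\frac1n\sum_t\bar f_t\,\bar g_t,$$
and then compare $D^\circ$ with $\mathrm{FP}$.

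Add a blank symbol $\bot$ to $\mathcal Q$, with $g(\bot)=0$. For a sequence $r=(r_1,\dots,r_n)$, extended by blanks at times $t\le0$, define $P^r_{\theta,t}$ as $P_{\theta,t}$ with $r$ in place of $q$. Let
$$L(\theta;r)=-\frac1n\sum_t\log P^r_{\theta,t}(s_t),\qquad V_i(r)=\min_{\theta\in\Theta_i}\big\{\mathbb E'L(\theta;r)+\lambda\|\theta\|_1\big\},$$
where $\Theta_0$ allows every lag. Since $L\ge0$ and $L(0;r)=H$, these minima are attained, and every minimizer has $\ell_1$ norm at most $R$. The same holds for $\hat\theta$.

*Sensitivity.* Changing $r_i$ changes the exponent at time $i+j$ by a function of $z$ whose oscillation is at most $c_j=\sum_{f,g}|\theta_{j,f,g}|$. Such a change moves each log-probability by at most $c_j$. It also moves the mean of any $[0,1]$-valued function by at most $c_j$, because the derivative of that mean along the linear interpolation is its covariance with the change. Summing over $j$, changing one entry of $r$ moves $L(\theta;r)$ by at most $\|\theta\|_1/n$. It moves the $n$ forecasts of any $f$ by a total of at most $\|\theta\|_1$.

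*Step 1: without the shared anomalies, the shortest lags add little.* Let $x'$ be built from an independent copy of $\xi$, and put $q'_t=Q_{k(t)}(v_t,x'_t)$. Given $(u,v)$, the value $s_t$ depends only on $\xi_{t-w+1},\dots,\xi_t$, while $(q_i)_{i\le t-w}$ depends only on earlier $\xi$'s. Hence
$$\mathbb E'L(\theta;q)=\mathbb E'L(\theta;q')\qquad\text{for all }\theta\in\Theta_w.\tag{5}$$

Let $r_t=q'_{t-w}$, with $r_t=\bot$ for $t\le w$. Relabeling the lags gives $V_w(q')=V_0(r)$, since the extra lags on the right multiply only blanks.

Now let $\tilde r_t=Q_{k(t)}(v_{t-w},x'_{t-w})$ for $1\le t\le n$. Both $v$ and $x'$ are stationary, and $u,v,x,x'$ are independent. So $V_0(\tilde r)$ has the same law as $V_0(q')$. Also $\tilde r_t=r_t$ unless $t$ is among the first $w$ steps of a regime. Evaluating the objective for $r$ at a minimizer for $\tilde r$ gives
$$V_0(r)\le V_0(\tilde r)+wBR/n.$$
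Therefore $\mathbb E[V_w(q')-V_0(q')]\le wR/\ell$. The difference is nonnegative, so by Markov's inequality,
$$V_w(q')-V_0(q')\le\lambda^2\tag{6}$$
except with probability $wH/(\lambda^3\ell)$. This event depends only on $(u,v)$. From now on, fix $(u,v)$ satisfying (6).

*Step 2: the ideal forecast has the right coincidence rate for every pair.* Let $\theta^*$ attain $V_w(q')$. Let $h^*_t(f)$ be the mean of $f$ under $P^q_{\theta^*,t}$, and put $D^*=\frac1n\sum_th^*_t(f)g(q_t)$.

Fix $(f,g)$, and let $e$ be the unit vector at coordinate $(0,f,g)$. Consider
$$\Phi(a)=\mathbb E'L(\theta^*+ae;q').$$
Given $(u,v)$, the three objects $s_t$, $q'_t$ and $(q'_i)_{i\le t-w}$ are independent. So are $q_t$ and $(q_i)_{i\le t-w}$. Hence
$$\Phi'(0)=\frac1n\sum_t\big(\mathbb E'h^*_t(f)-\bar f_t\big)\bar g_t=\mathbb E'D^*-D^\circ.$$
The second derivative is an average of variances of $[0,1]$-valued functions, so $\Phi''\le1/4$. Taking $a=-4\lambda\operatorname{sign}\Phi'(0)$ gives
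$$V_0(q')\le V_w(q')-4\lambda|\Phi'(0)|+6\lambda^2.$$
By (6), $|\mathbb E'D^*-D^\circ|\le2\lambda$. This holds for all pairs on the single event (6).

*Step 3: concentration over the anomalies.* Consider the following statistics:

- the coordinates $\frac1n\sum_t(h^*_t(f)-f(s_t))\,g(q_{t-j})$ of $\nabla L(\theta^*;q)$ with $j\ge w$;
- $D^*$, $\mathrm{FP}$, $\mu_s$ and $\mu_q$ for every pair;
- the anomaly fraction $\frac1n\sum_ty_t$.

There are at most $(n+4)e^b$ of them. Changing one pair $(s_i,q_i)$ moves each by at most $(R+2)/n\le2R/n$. Changing one $\xi_i$ therefore moves each by at most $2wR/n$. The hypothesis on $n$ implies $n\ge\max\{4,w\}$, so at most $2n$ of the $\xi_i$ matter.

McDiarmid's inequality [22] states that a function of independent variables with bounded differences $c_i$ deviates from its mean by more than $\gamma$ with probability at most $2\exp(-2\gamma^2/\sum c_i^2)$. Here that is at most
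$$2\exp\Big(-\frac{\gamma^2n}{4w^2R^2}\Big)=2\exp\Big(-\frac{\lambda^8n}{4w^2H^4}\Big)\le2e^{-b}n^{-3}.$$
So, except with probability $1/n$, all the statistics are within $\gamma$ of their conditional means. Assume this from now on. It gives the theorem's claim about the anomaly fraction.

*Step 4: the fitted forecast is close to the ideal one.* Write $L=L(\cdot\,;q)$, $G=\nabla L(\theta^*)$ and $\Delta=\hat\theta-\theta^*$. The exponential form of $P_{\theta,t}$ gives
$$K:=\frac1n\sum_t\mathrm{KL}\big(P_{\theta^*,t}\,\|\,P_{\hat\theta,t}\big)=L(\hat\theta)-L(\theta^*)-\langle G,\Delta\rangle.$$
By (5), $\theta^*$ minimizes $\mathbb E'L+\lambda\|\cdot\|_1$ over $\Theta_w$. Optimality of $\hat\theta$, followed by the first-order condition for $\theta^*$, gives
$$L(\hat\theta)-L(\theta^*)\le\lambda\|\theta^*\|_1-\lambda\|\hat\theta\|_1\le\langle\mathbb E'G,\Delta\rangle.$$
Thus $K\le\langle\mathbb E'G-G,\Delta\rangle\le2R\gamma=2\lambda^2$. By the inequalities of Pinsker and Jensen, the average total variation distance between the two forecasts is at most $\sqrt{K/2}\le\lambda$. Hence $|D-D^*|\le\lambda$ for every pair, and
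$$|D-D^\circ|\le3\lambda+\gamma.\tag{7}$$

*Step 5: comparison with the false positives.* Let $f^0_t=f(S_{k(t)}(u_t,0))$ and $g^0_t=g(Q_{k(t)}(v_t,0))$. Then
$$\mathbb E'\mathrm{FP}=\frac{1-\alpha}n\sum_tf^0_tg^0_t.$$
Both $\bar f_t-(1-\alpha)f^0_t$ and $\bar g_t-(1-\alpha)g^0_t$ lie in $[0,\alpha]$. So
$$0\le\bar f_t\bar g_t-(1-\alpha)^2f^0_tg^0_t\le\alpha(\bar f_t+\bar g_t).$$
Averaging over $t$ gives
$$0\le D^\circ-(1-\alpha)\mathbb E'\mathrm{FP}\le\alpha\,\mathbb E'(\mu_s+\mu_q).$$
Replace $D^\circ$ by $D$ using (7), and replace the conditional means by the observed values using Step 3. The total error is at most $3\lambda+3\gamma\le4\lambda$. This proves (4). ∎

**Proof of Corollary 2.3.** By (4) and $8\lambda=\varepsilon\alpha$,
$$0\le\frac{D+4\lambda}{1-\alpha}-\mathrm{FP}\le\frac{\alpha(\mu_s+\mu_q+\varepsilon)}{1-\alpha}.$$
Multiply by $(1+\beta^2)/(J+\alpha\beta^2)$, which is at most $(1+\beta^{-2})/\alpha$. This gives the first claim. The second follows from $F_\beta(\hat f,\hat g)\ge\hat F_\beta(\hat f,\hat g)\ge\hat F_\beta(f,g)$. ∎

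### A.2 Properties of Coincident Learning on Streams (Proofs)

The model is symmetric in the two inputs, so assume $d=d^*(\mathcal G)$. Fix an integer $m$ with $d\le m\le n$.

We first define a family $\mathcal H$ of forecasters. A member is specified by offsets $n>j_1>\dots>j_m\ge0$, pairs $(f_l,g_l)$ for $l\le m$, and an index $i\le m$. Let
$$Z=\{(g_1(z),\dots,g_m(z)):z\in\mathcal Q\}.$$
By Sauer's lemma [23], $|Z|\le(em/d)^d$. At time $t$, put $t_l=t+j_i-j_l$ and define
$$W_t(\zeta)=\prod_{l<i,\ t_l\ge1}3^{\zeta_l(2f_l(s_{t_l})-1)},\qquad h_t=\frac{\sum_{\zeta\in Z}W_t(\zeta)\,\zeta_i}{\sum_{\zeta\in Z}W_t(\zeta)}.$$
Then $h_t\in[0,1]$ depends only on $s_1,\dots,s_{t-1}$. The family does not depend on the data, and $|\mathcal H|\le m(ne^b)^m$.

Define the *predictability* of $f$ by
$$\Gamma(f)=\max_{h\in\mathcal H}\frac1n\sum_t\log_3\big(1-h_t+h_t\,3^{2f(s_t)-1}\big).$$
For $r\in\mathcal Q^n$, define
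$$A(f,g;r)=\frac1n\sum_tg(r_t)(2f(s_t)-1),\qquad X(r)=\max_{f,g}\big[A(f,g;r)-\Gamma(f)\big].$$
So $X(r)$ measures the largest alignment with $r$ that predictability does not explain.

**Lemma A.1.** *For any $s_1,\dots,s_n\in\mathcal S$ and $z_1,\dots,z_{2n-1}\in\mathcal Q$, fewer than $m$ offsets $j\in\{0,\dots,n-1\}$ satisfy*
$$X(z_{1+j},\dots,z_{n+j})>\frac{2d}m\log_3\frac{em}d.$$

*Proof.* Suppose $j_1>\dots>j_m$ are such offsets. Let $(f_i,g_i)$ attain the maximum at offset $j_i$, and let $A_i$ be its value of $A$. Let $h^i\in\mathcal H$ be the forecaster with these offsets, these pairs and index $i$.

Fix $\tau\in\{1,\dots,2n-1\}$. Put $t_i=\tau-j_i$ and $I_\tau=\{i:1\le t_i\le n\}$. For $i\in I_\tau$, put $a_i=2f_i(s_{t_i})-1$. The weights used by $h^i$ at time $t_i$ are products over exactly those $l\in I_\tau$ with $l<i$. The following product therefore telescopes:
$$\prod_{i\in I_\tau}\big(1-h^i_{t_i}+h^i_{t_i}3^{a_i}\big)=\frac1{|Z|}\sum_{\zeta\in Z}\prod_{i\in I_\tau}3^{\zeta_ia_i}\ \ge\ \frac1{|Z|}\prod_{i\in I_\tau}3^{g_i(z_\tau)a_i}.$$
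Take logarithms and sum over $\tau$. Each $(i,t)$ with $1\le t\le n$ appears once, so
$$n\sum_i\Gamma(f_i)\ge n\sum_iA_i-2n\log_3|Z|.$$
Thus $\sum_i(A_i-\Gamma(f_i))\le2d\log_3(em/d)$, a contradiction. ∎

**Proof of Theorem 2.4, upper bound.** Put $\eta=\varepsilon\alpha/20$. Choose a positive integer $M$ with $2\log_3(eM)/M\le\eta$, and let $m=Md$.

Call a pair *admissible* if $f(s_t)=g(q_t)$ for all $t$ and $\Gamma(f)\le\eta$. The procedure outputs the alarms of an admissible pair with the most alarms, or all zeros if there is none. Put $k(t)=B$ for $t>n$, and let $z_t=Q_{k(t)}(v_t,0)$. We use three events.

*(a) $X(z_1,\dots,z_n)\le2\eta$.* For integers $0\le j<\eta\ell$, let $r^j_t=Q_{k(t)}(v_{t+j},0)$. Since $v$ is stationary and independent of $s$, each $X(r^j)$ has the law of $X(z_1,\dots,z_n)$.

The sequence $r^j$ differs from $(z_{1+j},\dots,z_{n+j})$ in at most $Bj\le\eta n$ places, so their values of $X$ differ by at most $\eta$. By Lemma A.1, fewer than $m$ of the $X(r^j)$ exceed $2\eta$. There are at least $\eta\ell$ values of $j$. Taking expectations, (a) fails with probability at most $m/(\eta\ell)$.

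*(b) $\Gamma(f^*)\le\eta$.* We have $f^*(s_t)=y_t$, which is independent of all earlier inputs and labels. Since $\alpha\le1/4$,
$$\mathbb E\,3^{2y_t-1}=3\alpha+(1-\alpha)/3\le1.$$
So for each $h\in\mathcal H$, the product $\prod_t(1-h_t+h_t3^{2y_t-1})$ has expectation at most 1. By Markov's inequality, (b) fails with probability at most $|\mathcal H|3^{-\eta n}$.

*(c) $\frac1n\sum_tg(z_t)(y_t-\alpha)\le\eta$ for all $g$.* The labels are i.i.d. and independent of $z$. By Hoeffding's inequality, (c) fails with probability at most $e^{b-2\eta^2n}$.

For large enough $C$, we have $m\le n$, and the last two probabilities are each at most $1/n$. As $d\ge2$ and $\ell\le n$, the total is at most $Cd/\ell$.

Suppose all three events hold. By (b), the pair $(f^*,g^*)$ is admissible. Let $(f,g)$ be the selected pair. At a normal time, $f(s_t)=g(q_t)=g(z_t)$, so $g(z_t)(2f(s_t)-1)=g(z_t)$. At an anomalous time this quantity is at least $-g(z_t)$. By (a), admissibility and (c),
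$$3\eta\ \ge\ A(f,g;z_1,\dots,z_n)\ \ge\ \frac1n\sum_tg(z_t)(1-2y_t)\ \ge\ \frac{1-2\alpha}n\sum_tg(z_t)-2\eta\ \ge\ \frac{\mathrm{FP}}2-2\eta.$$
Hence $\mathrm{FP}\le10\eta$. The selected pair has at least as many alarms as there are anomalies, so its misses are no more numerous than its false alarms. It makes at most $20\eta n=\varepsilon\alpha n$ errors. ∎

**Proof of Theorem 2.4, lower bounds.** Choose $f_1,\dots,f_d\in\mathcal F$ that take all $2^d$ joint values, and one input for each value. Do the same with $g_1,\dots,g_d\in\mathcal G$. We may then regard both inputs as points of $\{0,1\}^d$, with these detectors as coordinates.

Use $B$ regimes of length $\ell$, and let $x_t=y_t$ be i.i.d. Bernoulli$(\alpha)$. Let $u_t=t+\phi$ and $v_t=t+\psi$ in $\mathbb Z_\ell$, with independent uniform phases. Draw the instance at random by choosing independently:

- an index $I$ uniform in $\{1,\dots,d\}$;
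- delays $\sigma_1,\dots,\sigma_d$ uniform in $\mathbb Z_\ell$;
- tables $T_{k,i}:\mathbb Z_\ell\to\{0,1\}$ with i.i.d. Bernoulli$(\alpha)$ entries.

Coordinate $I$ of both $S_k(u,x)$ and $Q_k(v,x)$ equals $x$. For $i\ne I$, their $i$th coordinates are $T_{k,i}(u)$ and $T_{k,i}(v+\sigma_i)$. Every such instance is separable, and has $s_t$ and $q_t$ independent given $y_t$. It suffices to bound the failure probability averaged over the instance.

Let $Y^i\in\{0,1\}^n$ be the string formed by coordinate $i$ of $s$, so that $Y^I=y$. Put $\sigma'_I=0$, and $\sigma'_i=\sigma_i+\psi-\phi$ for $i\ne I$. Within each regime, coordinate $i$ of $q$ is $Y^i$ shifted cyclically by $\sigma'_i$. So the record is a function of $(Y,\sigma')$.

The entries of $Y$ are i.i.d. Bernoulli$(\alpha)$ and independent of $(I,\sigma')$. Given $I$, the $\sigma'_i$ with $i\ne I$ are independent and uniform. Therefore, given $(Y,\sigma')$, the index $I$ is uniform on
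$$\mathcal C=\{i:\sigma'_i=0\}.$$
The size $N=|\mathcal C|$ is distributed as $1+\mathrm{Bin}(d-1,1/\ell)$.

The Hamming distance between two of the strings is binomial, with mean $2\alpha(1-\alpha)n\ge\alpha n$. By Chernoff's bound, all these distances exceed $\alpha n/2\ge2\varepsilon\alpha n$, except with probability $d^2e^{-\alpha n/8}$. This is at most $1/(40n)$ once $n\ge C\log(dn)$, which the hypothesis implies.

When the distances are that large, any output is within $\varepsilon\alpha n$ of at most one string. Its conditional probability of success is then at most $1/N$. Hence
$$\delta^*\ge1-\mathbb E[1/N]-\frac1{40n}.$$

The identity $\mathbb E[1/N]=\frac\ell d\big(1-(1-1/\ell)^d\big)$ gives $\delta^*\ge1-\ell/d-1/n$. Since $d-1\ge d/2$, we also have
$$1-\mathbb E[1/N]\ \ge\ \tfrac12\,\mathbb P(N\ge2)\ \ge\ \tfrac12\big(1-e^{-d/(2\ell)}\big)\ \ge\ 0.196\min\{1,d/\ell\}.\tag{8}$$
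Finally $1/n\le\min\{1,d/\ell\}$ and $0.196-1/40>1/6$. ∎

**Proof of Proposition 2.5.** Use the same random instance. By Chernoff's bound, except with probability $1/(40n)$,
$$\frac1n\sum_ty_t\le1.1\alpha\qquad\text{and}\qquad\frac1n\sum_t(1-y_t)Y^i_t\ge0.8\alpha\quad\text{for all }i\ne I.$$
Suppose these inequalities hold and (4) holds for every pair. The true pair has $\mathrm{FP}=0$, so
$$D(f_I,g_I)\le2.2\alpha^2+4\lambda\le0.375\alpha.$$
Every other $i\in\mathcal C$ has $\mathrm{FP}(f_i,g_i)\ge0.8\alpha$, so
$$D(f_i,g_i)\ge0.8\alpha(1-\alpha)-4\lambda\ge0.6\alpha.$$
Minimizing $D(f_i,g_i)$ over $i\in\mathcal C$ then recovers $I$. But a guess based on $(Y,\sigma')$ is correct with probability at most $\mathbb E[1/N]$. So (4) fails with probability at least $1-\mathbb E[1/N]-1/(40n)$, and (8) completes the proof. ∎
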